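# HÖLDER REGULARITY FROM APPROXIMATE HESSIANS AND SECOND-ORDER CONDITIONS FOR $C^1$ MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smoothness an upper semicontinuous approximate Hessian imposes on a $C^1$ map. The supremum of the Hölder exponents that it guarantees for the gradient is $p-1$, where $p\in[1,2]$ is the critical degree of the homogeneous maps whose Hessians lie in an associated recession cone. For real functions of at most three variables, this exponent is positive if and only if the cone contains no matrix of rank one. This criterion fails in every dimension $n\ge4$. When $p>3/2$ and the ordering cone is polyhedral, we obtain necessary and sufficient second order conditions for multiobjective problems in which no recession matrix is tested.

## 1. Introduction

Second order optimality conditions were carried from $C^2$ to $C^{1,1}$ data by Hiriart-Urruty, Strodiot and Nguyen [8]; see [1] for recent work. Guerraggio, Luc and Minh [6] reached multiobjective problems with $C^1$ data through the approximate Hessians of Jeyakumar and Luc [11]. Another approach to $C^1$ data is found in [10]. An approximate Hessian may be unbounded, so the conditions of [6] also involve its recession matrices, and an example there shows that these cannot simply be omitted. Two questions remain. How far beyond $C^{1,1}$ does a given approximate Hessian allow the data to be? And when are its recession matrices needed?

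The purpose of this paper is to answer the first question on the Hölder scale, apart from the endpoint, and to apply the answer to the second. With a closed set $H$ of matrices we associate a convex recession cone $\Gamma(H)$ and a critical degree $p(H)\in[1,2]$. Every map having $H$ as an upper semicontinuous approximate Hessian is $C^{1,\beta}$ for $0<\beta<p(H)-1$, and no exponent above $p(H)-1$ is guaranteed.

For real functions we find a critical dimension. If $n\le3$, rank-one matrices in $\Gamma(H)$ are the only obstruction to Hölder continuity of the gradient. If $n\ge4$, they are not. For instance, suppose that finitely many mixed derivatives $\partial_{u_i}\partial_{v_i}F$ of a $C^1$ function are bounded above as distributions, and that the numbers $\langle\xi,u_i\rangle\langle\xi,v_i\rangle$ take both signs for each $\xi\ne0$. Then $\nabla F$ must be locally Hölder continuous in three variables, but need not be in four.

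In every dimension, the positivity of recession matrices required in the sufficient conditions of [6] forces a Hölder gradient as soon as it holds on one plane. We compute the sharp exponent in this case.

The closest results known to us concern cone constraints in the theory of differential equations. Arroyo-Rabasa, De Philippis, Hirsch, Rindler and Skorobogatova [3] obtain high integrability, and hence Hölder continuity, for convex cones close to a subspace without rank-one matrices. Guerra, Raiţă and Schrecker [5] find sharp integrability exponents for particular cones, and Gennaioli and Rindler [4] describe concentrations under first order constraints. Gradients with uniformly well conditioned positive definite derivative are studied by Kovalev and Maldonado [12, 13]. In the plane, the exponent of Theorem 4.4 is the classical one for quasiconformal maps [15]. Our exponent formula requires neither smallness nor rotational symmetry of the cone.

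Several ideas are borrowed. The blow-up in Section 3 follows Simon [16]. That homogeneous solutions govern exponents is familiar for scalar elliptic equations [2]. The three-dimensional result uses a theorem of Han, Nadirashvili and Yuan [7], and the four-dimensional example modifies a component of the cone of Lawson and Osserman [14].

Section 2 contains the definitions. Section 3 identifies the exponent, and Section 4 gives criteria for its positivity. Optimality conditions are derived in Section 5, and the last section contains the examples.

## 2. Approximate Hessian matrices

All norms are Euclidean, and the reference point is the origin. We regard an $m\times n\times n$ matrix $M$ as a linear map $u\mapsto Mu\in L(R^n,R^m)$ and write $M(u,v)=(Mu)v$. It is *symmetric* if $M(u,v)=M(v,u)$. For a nonempty closed set $H$ of such matrices, put
$$\sigma_H(u,W)=\sup_{M\in H}\langle W,Mu\rangle,\qquad u\in R^n,\ W\in L(R^n,R^m).$$

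The set $H$ is an *approximate Hessian* of a $C^1$ map $F$ at $x$ if
$$\limsup_{t\downarrow0}\frac{\langle W,\nabla F(x+tu)-\nabla F(x)\rangle}{t}\le\sigma_H(u,W)\quad\text{for all }u,W.$$
We denote by $\mathcal F(H)$ the class of $C^1$ maps, defined near $0$, that have approximate Hessians $\partial^2F(x)$ with $\partial^2F(0)=H$ and with $\partial^2F$ upper semicontinuous at $0$. The latter means that, for each $\eta>0$, the set $\partial^2F(x)$ lies within distance $\eta$ of $H$ when $x$ is near $0$. This is the setting of [6]. The *recession cone* $H_\infty$ consists of the limits of $t_iM_i$ with $M_i\in H$ and $t_i\downarrow0$.

Call a pair $(u,W)$ *bounded* if $\sigma_H(u,W)<\infty$. Only bounded pairs carry information, which leads to the closed convex cone
$$\Gamma=\Gamma(H)=\{M\text{ symmetric}:\ \langle W,Mu\rangle\le0\text{ for every bounded pair }(u,W)\}.$$
This is the symmetric part of the recession cone of the plenary hull, in the sense of [17], of $\overline{\mathrm{co}}\,H$, with closures taken in the images $(\mathrm{co}\,H)u$. It contains all symmetric recession matrices of $\mathrm{co}\,H$ and may be larger.

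Let $\rho_\varepsilon\ge0$ be a standard mollifier, and write $G_\varepsilon=G*\rho_\varepsilon$. A $C^1$ map $G:R^n\to R^m$ is a *$\Gamma$-map* if $\nabla^2G_\varepsilon(x)\in\Gamma$ for all $x$ and $\varepsilon$. Equivalently, $t\mapsto\langle W,\nabla G(x+tu)\rangle$ is nonincreasing for every $x$ and every bounded pair. When $m=1$ we speak of *$\Gamma$-functions*. Homogeneous always means positively homogeneous.

**Definition 2.1.** The *critical degree* $p(H)$ is the infimum of those $p\in(1,2)$ for which there is a nonzero $\Gamma$-map homogeneous of degree $p$. If there is no such $p$, we set $p(H)=2$.

We shall use the following elementary facts.

(a) If $F\in\mathcal F(H)$ and $\eta>0$, there is a ball $U$ about $0$ such that
$$\langle W,\nabla F(x+tu)-\nabla F(x)\rangle\le t\big(\sigma_H(u,W)+\eta|u||W|\big)\tag{1}$$
for all $u,W$ and $t>0$ with $x,x+tu\in U$. Indeed, an upper bound on the upper right Dini derivative of a continuous function also bounds its difference quotients.

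(b) If $\langle W,Mu\rangle<0$ for all $M\in H_\infty\setminus\{0\}$, then $(u,W)$ and all nearby pairs are bounded. The hypothesis is open by compactness. If $\langle W,M_iu\rangle\to\infty$ with $M_i\in H$, a cluster point of $M_i/|M_i|$ violates it.

(c) The class of $\Gamma$-maps is a convex cone containing the affine maps. It is stable under mollification, locally uniform $C^1$ limits, and the substitutions $x\mapsto a+tx$ with $t\ne0$.

(d) If $F\in\mathcal F(H)$ and $G$ is a $\Gamma$-map, then $F+G\in\mathcal F(H)$, with approximate Hessians $\partial^2F(x)\cup H$. For bounded pairs, adding $G$ does not increase the Dini derivative. For other pairs there is nothing to check.

(e) A closed convex set containing all the matrices $\nabla^2F_\varepsilon(x)$ is an approximate Hessian of $F$ at every point. To see this, integrate along a segment and let $\varepsilon\to0$.

(f) If $G$ is $C^1$ and homogeneous of degree $p$, then
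$$\nabla^2G_\varepsilon(x)\,x\to(p-1)\nabla G(x)\quad\text{locally uniformly as }\varepsilon\to0.\tag{2}$$
By Euler's identity for $\nabla G$, taken in distributions, the left side equals $(p-1)\nabla G_\varepsilon+\operatorname{div}(z\rho_\varepsilon)*\nabla G$. The last kernel has integral zero, bounded $L^1$ norm and shrinking support.

## 3. The Hölder exponent

Because $\Gamma$ is convex, dilates of a $\Gamma$-map can be superposed to give a homogeneous one.

**Lemma 3.1.** *Let $0\le\beta<1$. If some nonaffine $\Gamma$-map satisfies $|\nabla G(x)-\nabla G(y)|\le c(1+|x-y|^\beta)$ for all $x,y$, then $p(H)\le1+\beta$.*

*Proof.* After a small mollification, $G$ is still nonaffine and has a bounded Hessian. Subtracting an affine map, we may assume that $G(0)=0$ and $|\nabla G(x)|\le c'\min(|x|,|x|^\beta)$. For $1+\beta<p<2$, the integrals
$$G^p(x)=\int_0^\infty G(tx)\,t^{-p-1}dt,\qquad\nabla G^p(x)=\int_0^\infty\nabla G(tx)\,t^{-p}dt$$
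converge locally uniformly in $x$. Thus $G^p$ is a $\Gamma$-map, homogeneous of degree $p$.

Fix $x$ with $G(x)\ne0$. The function $p\mapsto G^p(x)$ is holomorphic in the strip $1+\beta<\operatorname{Re}p<2$. On each vertical line it is, after the substitution $t=e^s$, the Fourier transform of a nonzero integrable function. Its zeros are therefore isolated, and $G^p\ne0$ for real $p$ arbitrarily close to $1+\beta$. □

**Theorem 3.2.** *Let $H$ be a closed set of $m\times n\times n$ matrices with $\mathcal F(H)\ne\emptyset$.*

(i) *Every $F\in\mathcal F(H)$ is $C^{1,\beta}$ near $0$ whenever $0<\beta<p(H)-1$.*

(ii) *If $p(H)-1<\beta\le1$, some $F\in\mathcal F(H)$ is not $C^{1,\beta}$ on any neighborhood of $0$. If $p(H)=1$, a single $F$ serves for all $\beta>0$.*

*Proof.* (i) Take $U$ as in (a) with $\eta=1$, and a smaller closed ball $B$ about $0$. For large $k$, the smooth maps $g_k=\nabla F_{1/k}$ are uniformly bounded on $B$ and satisfy (1) there. Let $d(x)$ be the distance from $x$ to $\partial B$, and put
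$$N_k=\max_{x\ne y\in B}\ \min(d(x),d(y))^\beta\,\frac{|g_k(x)-g_k(y)|}{|x-y|^\beta}.$$
The maximum exists since $g_k$ is Lipschitz and $\beta<1$. If $(N_k)$ has a bounded subsequence, the assertion follows in the limit.

Suppose that $N_k\to\infty$. Let $x_k,y_k$ realize the maximum, and set
$$r_k=|x_k-y_k|,\qquad d_k=\min(d(x_k),d(y_k)),\qquad\omega_k=|g_k(x_k)-g_k(y_k)|=N_k(r_k/d_k)^\beta.$$
Since $\omega_k$ is bounded, $r_k/d_k\to0$. Also $r_k/\omega_k=r_k^{1-\beta}d_k^\beta/N_k\to0$. The maps
$$\gamma_k(z)=\frac{g_k(x_k+r_kz)-g_k(x_k)}{\omega_k},\qquad|z|\le\frac{d_k}{2r_k},$$
are gradients and satisfy $|\gamma_k(z)-\gamma_k(z')|\le2^\beta|z-z'|^\beta$. Each vanishes at $0$ and has norm one at some unit vector. A subsequence therefore converges locally uniformly on $R^n$ to a nonconstant, globally $\beta$-Hölder gradient $\nabla G$.

For a bounded pair and $t>0$, inequality (1) gives
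$$\langle W,\gamma_k(z+tu)-\gamma_k(z)\rangle\le t\,\frac{r_k}{\omega_k}\big(\sigma_H(u,W)+|u||W|\big)\to0.$$
Hence $G$ is a $\Gamma$-map. Lemma 3.1 yields $p(H)\le1+\beta$, a contradiction.

(ii) Take $F\in\mathcal F(H)$ and a nonzero homogeneous $\Gamma$-map $G$ of degree $p\in(1,1+\beta)$. The maps $F$ and $F+G$ cannot both be $C^{1,\beta}$ near $0$, and both belong to $\mathcal F(H)$ by (d).

If $p(H)=1$, it suffices in the same way to find a $\Gamma$-map whose gradient is not Hölder at $0$. Take homogeneous $\Gamma$-maps $G_k$ whose degrees $p_k$ decrease strictly to $1$. Normalize them so that $|\nabla G_k|$ has maximum $1$ on the unit sphere, attained at $e_k$. Choose positive numbers $c_k\le2^{-k}$ and $r_k\le1/k$, in the order $c_1,r_1,c_2,\dots$, so that $a_k=c_kr_k^{p_k-1}$ satisfies
$$a_k\ge r_k^{2(p_k-1)},\qquad\sum_{j<k}c_jr_k^{p_j-1}\le\frac{a_k}4,\qquad\sum_{j>k}c_j\le\frac{a_k}4.$$
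Then $G=\sum c_kG_k$ is a $\Gamma$-map with $\nabla G(0)=0$ and $|\nabla G(r_ke_k)|\ge\frac12r_k^{2(p_k-1)}$. This excludes every positive Hölder exponent. □

## 4. Criteria for Hölder continuity

In this section $m=1$, as for a Lagrangian function. Bounded pairs are then pairs of vectors $(u,v)$, and $M(u,v)\le0$ for all such pairs and all $M\in\Gamma$. Consider the condition

**(R)** *$\Gamma(H)$ contains no matrix of rank one.*

Equivalently, for each $\xi\ne0$ the product $\langle\xi,u\rangle\langle\xi,v\rangle$ takes both signs on bounded pairs.

**Lemma 4.1.** *Assume* (R).

(i) *There is $\delta>0$ such that every $\Gamma$-function satisfies, on all balls,*
$$\sup_{B(a,(1+\delta)r)}|G|\le3\sup_{B(a,r)}|G|.$$
*In particular, a $\Gamma$-function that vanishes on a ball vanishes identically.*

(ii) *If there is a nonzero homogeneous $\Gamma$-function of degree $p\in(1,2)$, there is a nonzero even one.*

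*Proof.* (i) By (c), we may take $a=0$ and $r=1$. Given a unit vector $\xi$, choose a bounded pair with $\langle\xi,u\rangle\langle\xi,v\rangle>0$. Since $(-u,-v)$ is also bounded, we may assume both factors positive. For a small $t>0$ and all $z$ near $\xi$, the points $z-tu$, $z-tv$ and $z-tu-tv$ lie in the unit ball. As $\partial_vG$ is nonincreasing along $u$,
$$G(z)\le G(z-tu)+G(z-tv)-G(z-tu-tv)\le3\sup_{B(0,1)}|G|.$$
If $(u,v)$ is instead a bounded pair with negative product, the same argument applies to $-G$ and $(u,-v)$ and gives the lower bound. The neighborhoods obtained do not depend on $G$, and finitely many of them cover the sphere.

(ii) The function $G(x)+G(-x)$ will do unless $G$ is odd. In that case $-G$ is also a $\Gamma$-function, so $\partial_u\partial_vG=0$ in distributions for every bounded pair. By (R) and compactness, some finite sum $\sum(\partial_{u_i}\partial_{v_i})^2$ over bounded pairs is elliptic. Hence $G$ is smooth. This is impossible for a nonzero homogeneous function of degree in $(1,2)$. □

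**Proposition 4.2.** *Assume* (R). *If there is a unit vector $e$ with $Me\ne0$ for all $M\in\Gamma\setminus\{0\}$, then $p(H)>1$.*

*Proof.* By compactness, there are $c>0$ and a ball $B$ about $e$ such that $|M|\le c|Mx|$ for $M\in\Gamma$ and $x\in B$. Let $G$ be a nonzero even homogeneous $\Gamma$-function of degree $p\in(1,2)$. By Lemma 4.1(i) it is not constant on $B$, so we may normalize $\sup_B|\nabla G|=1$. The constants below do not depend on $G$ or $p$.

By (2), $\nabla G$ is Lipschitz on $B$ with constant $c(p-1)$. The affine Taylor polynomial $\ell$ of $G$ at $e$ therefore satisfies
$$|\nabla\ell|\ge1-c_1(p-1),\qquad\sup_B|G-\ell|\le c_1(p-1).$$
A fixed number of applications of Lemma 4.1(i) to $G-\ell$ gives $|G-\ell|\le c_2(p-1)$ on the unit ball. Since $G$ is even, it follows that $|\nabla\ell|\le c_2(p-1)$. Thus $p-1\ge1/(c_1+c_2)$, and Lemma 4.1(ii) completes the proof. □

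We shall use the following theorem of Han, Nadirashvili and Yuan [7]: *if $G\in W^{2,2}_{loc}(R^3)$ is homogeneous of degree one and satisfies $\sum a_{ij}(x)\partial_i\partial_jG=0$ almost everywhere, with bounded, measurable, uniformly elliptic coefficients, then $G$ is linear.*

**Theorem 4.3.** *Let $m=1$, $n\le3$ and $\mathcal F(H)\ne\emptyset$. The following are equivalent:*

(i) *$\Gamma(H)$ contains no matrix of rank one;*

(ii) *$p(H)>1$;*

(iii) *every function in $\mathcal F(H)$ has a Hölder continuous gradient near $0$.*

*For every $n\ge4$ there is a set $H$ for which* (i) *holds while* (ii) *and* (iii) *fail.*

*Proof.* The last assertion is Example 6.1. Statements (ii) and (iii) are equivalent by Theorem 3.2. If $\pm\xi\otimes\xi\in\Gamma$, then $\pm|\langle\xi,x\rangle|^p$, with the same sign, is a $\Gamma$-function for every $p>1$. So (ii) implies (i).

Assume (i), and put $\Gamma_x=\{M\in\Gamma:Mx=0\}$. If $\Gamma_x=\{0\}$ for some $x\ne0$, Proposition 4.2 gives (ii). This is always the case when $n\le2$. We may therefore suppose that $n=3$ and that every $\Gamma_x$ contains a nonzero matrix, necessarily of rank two.

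*Step 1: every nonzero singular matrix of $\Gamma$ is indefinite.* Let $S_+$, $S_-$ and $S_0$ be the sets of unit vectors $x$ for which $\Gamma_x$ contains a nonzero positive semidefinite, negative semidefinite or indefinite matrix, respectively. These sets cover the sphere. They are closed, because a limit of normalized singular matrices of $\Gamma$ still has rank two and so keeps the signature.

The set $S_0$ is disjoint from $S_+\cup S_-$. Otherwise the determinant of the restriction to $x^\perp$ would change sign on a segment of $\Gamma_x$ with nonproportional ends, which would give a matrix of rank one. Since the sphere is connected, it suffices to exclude the case $S_0=\emptyset$.

Suppose that $S_0=\emptyset$, and first that there is $x\in S_+\cap S_-$. The segment joining the two corresponding matrices contains a matrix of rank at most one, which must be zero. So $\Gamma$ contains $\pm P$ for some positive semidefinite $P$ with kernel $Rx$. Take a nonzero $M\in\Gamma_{x'}$, with $x'$ not parallel to $x$, and choose $s=\pm1$ so that $sM$ is positive semidefinite. As $sM+P$ is positive definite, the two forms can be diagonalized simultaneously by congruence:
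$$sM=\operatorname{diag}(0,a,b),\qquad P=\operatorname{diag}(c,d,0),\qquad a,b,c,d>0.$$
Then $M-s(a/d)P\in\Gamma$ is singular and indefinite, contrary to $S_0=\emptyset$.

Thus $S_+$ and $S_-$ are disjoint, and one of them is the whole sphere. Replacing $H$ by $-H$ if necessary, assume it is $S_-$. By (R), there is a bounded pair of nonzero vectors $(u,v)$ in which $v$ is not a positive multiple of $u$.

If $u$ and $v$ are independent, take a negative semidefinite $M\in\Gamma$ with kernel $R(u+v)$. Then $M(u,v)=-M(u,u)>0$. If $v$ is a negative multiple of $u$, take such an $M$ whose kernel does not contain $u$. Again $M(u,v)>0$. Both cases contradict the definition of $\Gamma$.

*Step 2: an energy estimate.* By Step 1, $|M|^2-(\operatorname{tr}M)^2>0$ for every nonzero singular $M\in\Gamma$. Let $D=\{1/2\le|x|\le2\}$. Compactness gives $c,c'>0$ such that
$$c|M|^2\le|M|^2-(\operatorname{tr}M)^2+c'|Mx|^2\qquad(M\in\Gamma,\ x\in D).\tag{3}$$
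For a smooth function $\varphi$ we have
$$|\nabla^2\varphi|^2-(\Delta\varphi)^2=\operatorname{div}\big(\nabla^2\varphi\,\nabla\varphi-\Delta\varphi\,\nabla\varphi\big).$$
Let $\chi$ be a smooth cutoff supported in the interior of $D$ and equal to one near the unit sphere. If $\varphi$ is a smooth $\Gamma$-function, apply (3) to $M=\nabla^2\varphi(x)$, multiply by $\chi^2$ and integrate by parts. Young's inequality gives
$$\int\chi^2|\nabla^2\varphi|^2\le c''\int_D\big(|\nabla\varphi|^2+|\nabla^2\varphi(x)\,x|^2\big).\tag{4}$$

*Step 3: passage to degree one.* Suppose that $p(H)=1$. Take even homogeneous $\Gamma$-functions $G_k$ of degrees $p_k\to1$, normalized by $\int_D|\nabla G_k|^2=1$. Apply (4) to their mollifications and use (2). Together with Euler's identity and homogeneity, this bounds $(G_k)$ in $W^{2,2}$ on every annulus.

A subsequence converges on annuli, weakly in $W^{2,2}$ and strongly in $W^{1,2}$. The limit $G$ is nonzero, even and homogeneous of degree one. Since $\Gamma$ is closed and convex, $\nabla^2G(x)\in\Gamma_x$ almost everywhere. The Hessian is homogeneous of degree $-1$, so $G\in W^{2,2}_{loc}(R^3)$.

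Where $\nabla^2G\ne0$, Step 1 shows that its eigenvalues are $\lambda_+>0$, $0$ and $-\lambda_-<0$. By (3), the ratio $\lambda_-/\lambda_+$ is bounded above and away from zero. Let $a(x)$ be multiplication by $\lambda_-/\lambda_+$ on the positive eigenspace and the identity on its orthogonal complement. Put $a(x)=I$ where $\nabla^2G=0$. Then $a$ is measurable and uniformly elliptic, and $\operatorname{tr}(a\nabla^2G)=0$. By [7], $G$ is linear. Being even, it is zero, a contradiction. □

We now turn, in any dimension, to the positivity imposed on recession matrices in [6].

**Theorem 4.4.** *Let $m=1$ and let $\Pi\subseteq R^n$ be a two-dimensional subspace. Assume that $M(u,u)>0$ for all $M\in H_\infty\setminus\{0\}$ and $u\in\Pi\setminus\{0\}$. Let $\tau\ge0$ be the least number such that*
$$|M(u,u^\perp)|\le\tau M(u,u)$$
*for all $M\in H_\infty$ and all orthonormal bases $(u,u^\perp)$ of $\Pi$. Put $\kappa=(\tau+\sqrt{1+\tau^2})^2$. Then*
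$$p(H)\ge1+1/\kappa.$$
*For each $n\ge2$ and $\kappa>1$, equality holds for the cone $H^\kappa$ of symmetric positive semidefinite matrices with $\lambda_{\max}\le\kappa\lambda_{\min}$.*

The number $\tau$ is finite by compactness. For a symmetric positive definite form on $\Pi$ with condition number $k$, the largest value of $|M(u,u^\perp)|/M(u,u)$ is $(k-1)/(2\sqrt k)$. So for symmetric recession matrices, $\kappa$ is their largest condition number on $\Pi$.

*Proof.* Let $M\in\Gamma$ and let $u\in\Pi$ be a unit vector. By (b), $M(u',v')\ge0$ for all $(u',v')$ near $(u,u)$. If $M(u,u)=0$, this forces $Mu=0$. It then forces $M(a,b)\ge0$ for all small $a,b$, so that $M=0$.

Thus every nonzero matrix of $\Gamma$ is positive definite on $\Pi$, and (R) holds. By compactness, there are $c>0$ and a connected open neighborhood $O$ in $R^n$ of the unit circle of $\Pi$ such that
$$|M|\le c\,M(x,x)\qquad(M\in\Gamma,\ x\in O).\tag{5}$$
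By (b) again, the pairs $(u,-\tau'u\pm u^\perp)$ are bounded for $\tau'>\tau$. Hence the nonzero matrices of $\Gamma$ have condition number at most $\kappa$ on $\Pi$, that is,
$$M(a,a)\le\kappa M(b,b)\quad\text{for all unit }a,b\in\Pi.\tag{6}$$

Let $G$ be a nonzero homogeneous $\Gamma$-function of degree $p\in(1,2)$. By (2), $\nabla^2G_\varepsilon(x)(x,x)\to p(p-1)G(x)$. It follows from (2) and (5) that, on $O$, we have $G\ge0$, the gradient is locally Lipschitz, and $|\nabla G|\le cp|x|G$. By Gronwall's inequality, $G$ is either positive or identically zero on $O$. Lemma 4.1(i) excludes the second possibility.

In polar coordinates on $\Pi$ we thus have $G=r^p\phi(\theta)$, with $\phi>0$ of class $C^{1,1}$. The inequalities (6) are linear in $M$, so they pass from $G_\varepsilon|_\Pi$ to the Hessian of $G|_\Pi$ almost everywhere. For the tangential and radial directions they give
$$\phi''+p\phi\le\kappa\,p(p-1)\phi.$$
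Integration over the circle yields $1\le\kappa(p-1)$.

Finally, the Hessian of $|x|^{1+1/\kappa}$ is locally integrable and takes its values in $H^\kappa$. Hence $p(H^\kappa)\le1+1/\kappa$. □

In particular, suppose that the sufficient condition of [6, Theorem 4.3] holds with one multiplier for all directions of a tangent plane. Then the corresponding Lagrangian, although assumed only $C^1$, is $C^{1,\beta}$ for every $\beta<1/\kappa$.

## 5. Necessary conditions and sufficient conditions

Let $C\subseteq R^m$ be a pointed polyhedral cone with nonempty interior. Consider the problem
$$\text{(CP)}\qquad\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,$$
with $C^1$ maps $f,g,h$ into $R^m,R^k,R^l$. We assume that $0$ is feasible and that $f(0)=0$, and we discard the inactive inequalities.

The origin is a *local weakly efficient solution* if no nearby feasible point has $f(x)\in-\operatorname{int}C$. It is a *locally unique efficient solution* if no other nearby feasible point has $f(x)\in-C$. Put
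$$F=(f,g,h),\qquad A=\nabla F(0),\qquad Q=C\times R^k_+\times\{0\}.$$
With $Q'$ the positive polar cone of $Q$, the critical directions and the normalized Fritz John multipliers are
$$K=\{u:Au\in-Q\},\qquad\Lambda=\{\lambda\in Q':|\lambda|=1,\ A^T\lambda=0\}.$$

**Theorem 5.1.** *Assume that $F\in\mathcal F(H)$ and $p(H)>3/2$.*

(i) *If $0$ is a local weakly efficient solution of* (CP), *then for each unit vector $u\in K$ there is $\lambda\in\Lambda$ such that*
$$\sup_{M\in H}\langle\lambda,M(u,u)\rangle\ge0.$$

(ii) *Suppose there is $c>0$ such that, for each unit vector $u\in K$, some $\lambda\in\Lambda$ satisfies*
$$\inf_{M\in H}\langle\lambda,M(u,u)\rangle\ge c.$$
*Then $0$ is a locally unique efficient solution of* (CP).

*Proof.* By Theorem 3.2, $F$ is $C^{1,\beta}$ for some $\beta\in(1/2,1)$. Put $E(x)=F(x)-Ax$. Uniformly for unit vectors $u$ and for $y=O(t^{1+\beta})$, we have
$$E(tu)=O(t^{1+\beta}),\qquad E(tu+y)-E(tu)=O(t^{1+2\beta})=o(t^2).\tag{7}$$
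Let $\eta>0$. Integrating (1) with $W=\lambda u^T$ gives, for small $t>0$ and all unit vectors $\lambda$ and $u$,
$$\langle\lambda,E(tu)\rangle\le\frac{t^2}2\Big(\sup_{M\in H}\langle\lambda,M(u,u)\rangle+\eta\Big).\tag{8}$$

(i) Suppose that the supremum is negative for every $\lambda\in\Lambda$. Then $\nabla h(0)$ is surjective, since otherwise $\Lambda$ would contain two opposite vectors. The multiplier cone is finitely generated and the supremum is sublinear in $\lambda$. So the supremum is bounded above on $\Lambda$ by a negative constant. By (8), there is $b>0$ with $\langle\lambda,E(tu)\rangle\le-bt^2$ for all $\lambda\in\Lambda$ and all small $t$.

Fix a unit vector $e\in\operatorname{int}C\times\operatorname{int}R^k_+\times\{0\}$. The vector $z=-E(tu)-bt^2e$ has a nonnegative product with every $\lambda\in\Lambda$. It therefore belongs to the polyhedral cone $Q+\operatorname{Im}A$. By Hoffman's error bound for linear systems [9], we can write $z=q+Ay$ with $q\in Q$ and $y=O(t^{1+\beta})$. Now (7) gives
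$$F(tu+y)=(tAu-q)-bt^2e+o(t^2),\qquad tAu-q\in-Q.$$
In particular, $h(tu+y)=o(t^2)$. Since $\nabla h(0)$ is surjective, there is a point $x=tu+y+o(t^2)$ with $h(x)=0$. For small $t$ it satisfies $g(x)<0$ and $f(x)\in-\operatorname{int}C$, a contradiction.

(ii) Suppose that there are nonzero points $x_i\to0$ with $F(x_i)\in-Q$. The distance from $Ax_i$ to $-Q$ is $O(|x_i|^{1+\beta})$. By Hoffman's bound, for large $i$ we can write $x_i=t_iu_i+y_i$ with unit vectors $u_i\in K$, $t_i/|x_i|\to1$ and $y_i=O(t_i^{1+\beta})$. Let $\lambda_i$ be the multiplier given for $u_i$. Using (7), and (8) for $-\lambda_i$ with $\eta=c/2$, we get
$$0\ge\langle\lambda_i,F(x_i)\rangle=\langle\lambda_i,E(t_iu_i)\rangle+o(t_i^2)\ge\frac c4t_i^2+o(t_i^2),$$
which is impossible. □

The hypothesis can be checked one component at a time. If $F_j\in\mathcal F(H_j)$ for each component $F_j$, then $F\in\mathcal F(\prod H_j)$. Taking matrices $W$ with a single nonzero row shows that $p(\prod H_j)\ge\min p(H_j)$. It is therefore enough that, for each $j$, either $H_j$ or $-H_j$ satisfies Theorem 4.4 with $\kappa<2$ on some plane. These planes need not be related to $K$. We do not know whether the number $3/2$ in Theorem 5.1 is optimal.

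## 6. Examples

**Example 6.1 (the rank-one criterion fails for $n\ge4$).** Identify $R^4$ with $\mathbb C^2$, keeping $\langle\cdot,\cdot\rangle$ for the real inner product. Put
$$J(z_1,z_2)=(z_1,-z_2),\qquad q(x)=\tfrac12\langle Jx,x\rangle,\qquad G_0(x)=q(x)/|x|.$$
Let $u$ be a unit vector with $q(u)=0$, and let $v=Ju$. Write $x=au+bv+z$, with $a,b$ real and $z$ orthogonal to $u$ and $v$. Then $q(x)=ab+q(z)$ and $|q(z)|\le|z|^2/2$. Differentiation gives
$$|x|^5\,\partial_u\partial_vG_0=|z|^2|x|^2+3a^2b^2+3ab\,q(z)\ge\tfrac14|z|^2|x|^2+3a^2b^2.\tag{9}$$
On the unit sphere, this mixed derivative is therefore positive except at $\pm u$ and $\pm v$.

Take $\zeta_1=1$, $\zeta_2=i$, $\zeta_3=e^{i\pi/4}$, and set
$$u_j=(1,\zeta_j)/\sqrt2,\qquad v_j=Ju_j.$$
Each pair $(u_j,v_j)$ is a unitary basis, and the six complex lines $\mathbb Cu_j$, $\mathbb Cv_j$ are distinct. Let $U_\theta$ be the unitary map that fixes $u_3$ and multiplies $v_3$ by $e^{i\theta}$.

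Choose a smooth function $\chi$ on $\mathbb C^2\setminus\{0\}$ that is invariant under multiplication by nonzero complex numbers, equals $1$ near $\mathbb Cu_3\cup\mathbb Cv_3$, and equals $0$ near the other four lines. Define
$$G=G_0+\chi\cdot(G_0\circ U_\theta^{-1}-G_0).$$
This function is smooth away from $0$, homogeneous of degree one, and invariant under $x\mapsto e^{it}x$.

We claim that, for small $\theta>0$, we have $\partial_u\partial_vG\ge0$ for each of the three pairs
$$(u,v)=(u_1,v_1),\quad(u_2,v_2),\quad(u_3,e^{i\theta}v_3).\tag{10}$$
On a fixed conical neighborhood of $\mathbb Cu_j\cup\mathbb Cv_j$, the function $G$ equals $G_0$ if $j=1,2$, and $G_0\circ U_\theta^{-1}$ if $j=3$. There the claim for the $j$-th pair is (9). On the rest of the sphere, $\partial_{u_j}\partial_{v_j}G_0$ has a positive minimum, and $\nabla^2G\to\nabla^2G_0$ uniformly as $\theta\to0$. This proves the claim.

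Fix such a $\theta\in(0,\pi)$. Let $H$ be the closed convex cone of symmetric matrices satisfying
$$M(e^{it}u,e^{it}v)\ge0\quad\text{for all real }t\text{ and all pairs in (10)}.$$
Then $\Gamma(H)=H$, and $\mathcal F(H)$ contains the zero function. By invariance, the locally integrable Hessian of $G$ takes its values in $H$. A small mollification of $G$ is therefore a nonaffine $\Gamma$-function with bounded gradient. Lemma 3.1, with $\beta=0$, gives $p(H)=1$.

It remains to verify (R). Suppose that $\xi\otimes\xi$ or its negative belongs to $H$. For a pair in (10), let $a$ and $b$ be the Hermitian products of $u$ and $v$ with $\xi$. Then $\operatorname{Re}(e^{it}a)\operatorname{Re}(e^{it}b)$ does not change sign, so $a\bar b$ is real. For the first two pairs,
$$2a\bar b=|\xi_1|^2-|\xi_2|^2+2i\operatorname{Im}(\zeta_j\xi_1\bar\xi_2).$$
Hence $\xi_1\bar\xi_2=0$. For the third pair we then have $2a\bar b=\pm e^{-i\theta}|\xi|^2$, which is real only if $\xi=0$.

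Thus (R) holds. Yet, by Theorem 3.2, some function in $\mathcal F(H)$ has a gradient that is not Hölder continuous near $0$ for any exponent. For $n>4$, border the matrices of $H$ with zeros and let $G$ be independent of the additional variables.

**Example 6.2 (the hypothesis on $p(H)$ cannot be omitted).** For $s=\pm1$, consider
$$\min\ s(|x_1|^{4/3}-x_2^2)\quad\text{s.t.}\quad x_1-2|x_2|^{3/2}=0.$$
By (e), we may take
$$H=\{(s\operatorname{diag}(a,-2),\ \operatorname{diag}(0,-b)):a,b\ge0\},$$
for which $p(H)=1$. Here $K=Re_2$, $\Lambda=\{(1,0)\}$, and $\langle\lambda,M(e_2,e_2)\rangle=-2s$ on $H$. On the feasible set the objective equals $s(2^{4/3}-1)x_2^2$. So part (i) of Theorem 5.1 would fail for $s=1$, and part (ii) would fail for $s=-1$.

**Example 6.3 (unbounded Hessians covered by Theorem 5.1).** Near $0\in R^3$ and for $s=\pm1$, consider
$$\min\ sx_1^2+(x_2^2+x_3^2)\log\log(1/|x|)\quad\text{s.t.}\quad x_2+|x|^{7/4}=0,\ \ x_3=0.$$
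As $x\to0$, the distance from the Hessian of the objective to the set $H_1=\{\operatorname{diag}(2s,a,a):a\ge0\}$ tends to zero. Hence $F\in\mathcal F(H)$ with $H=H_1\times H^{4/3}\times\{0\}$. Theorem 4.4, applied on the plane spanned by $e_2$ and $e_3$, gives $p(H)\ge7/4$.

We have $K=Re_1$ and $\Lambda=\{(1,0,0)\}$. By Theorem 5.1, the origin is a locally unique efficient solution when $s=1$, and is not locally weakly efficient when $s=-1$. The recession matrix $\operatorname{diag}(0,1,1)$ vanishes on $K$, so the second order tests of [6] with this approximate Hessian decide neither case.
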